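\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=blue!60!black,citecolor=blue!60!black,urlcolor=blue!60!black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Pool}{\mathrm{Pool}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\age}{\mathrm{age}}
\newcommand{\ind}{\mathbf{1}}
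\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\title{\textbf{The Sample Compression Conjecture Fails\\ for Real-Valued Classes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-2em}

\begin{abstract}
The sample compression conjecture predicts that a sample can be reconstructed from a number of its examples that is linear in the dimension governing learnability. For binary classes this is the VC dimension, and Cai et al.\ (2026) recently brought the upper bound down from exponential to near-quadratic. For real-valued classes it is the fat-shattering dimension, at a scale proportional to the required accuracy.

We show that the real-valued form of the conjecture is false, however small the constant of proportionality. We construct classes whose fat-shattering dimension is at most $d/\gamma^2$ at every scale $\gamma\ge 1/d$, and for which every compression scheme with error below $1/2$ must keep $\Omega(d^{5/4}/\log^{5/2}d)$ examples. The reconstructor is unrestricted, and any fixed amount of side information is allowed. The proof first defeats the cell representatives used by Cai et al., and then converts this into a lower bound against all schemes. The binary conjecture remains open.
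\end{abstract}

\section{Introduction}\label{sec:intro}

A predictor that fits a large sample, but is determined by a few of its examples, generalizes well. Littlestone and Warmuth~\cite{LW86} made this precise and asked whether every learnable class can be learned in this way. The quantitative version of their question is whether learning by compression loses anything: is the number of examples needed to \emph{describe} a sample of the same order as the number needed to \emph{learn} to constant accuracy? For binary classes, a positive answer is the sample compression conjecture of Floyd and Warmuth~\cite{FW95,War03}. This paper gives a negative answer for real-valued classes.

Let $\cC\subseteq[0,1]^{\cX}$. A finite sample $S\subseteq\cX\times[0,1]$ is \emph{realizable} if some $c\in\cC$ has $c(x)=y$ for all $(x,y)\in S$. A \emph{compression scheme of size $(k,b)$} maps every realizable $S$ to a sequence of at most $k$ of its examples and a string of at most $b$ bits. From this message a reconstructor produces a function $h:\cX\to\mathbb R$. The scheme has \emph{error below $\varepsilon$} if always $|h(x)-y|<\varepsilon$ for all $(x,y)\in S$. This is the uniformly approximate compression of Hanneke, Kontorovich, and Sadigurschi~\cite{HKS19}.

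The class \emph{$\gamma$-shatters} $x_1,\dots,x_n$ if there are reals $r_1,\dots,r_n$ such that for every $\sigma\in\{\pm1\}^n$ some $c\in\cC$ satisfies $\sigma_i(c(x_i)-r_i)\ge\gamma$ for all $i$. The largest such $n$ is the \emph{fat-shattering dimension} $\fat_\gamma(\cC)$~\cite{KS94}. Its finiteness at all scales characterizes uniform convergence~\cite{ABCH97}.

\paragraph{The conjecture for real-valued classes.}
Every class has a scheme with error below $\varepsilon$ whose size is bounded in terms of $\varepsilon$ and $\fat_{c\varepsilon}(\cC)$, for an absolute constant $c>0$~\cite{HKS19,AMMSW26}. The bound is exponential, like the binary bound of Moran and Yehudayoff~\cite{MY16} that it extends. The real-valued form of the conjecture asks for size $O_\varepsilon(\fat_{c\varepsilon}(\cC))$, with $c$ as small as one likes. For binary classes and $\varepsilon=1/2$, this is exactly the original conjecture.

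The freedom to choose $c$ is essential. Some partial concept classes of VC dimension one have no bounded compression~\cite{AHHM21}. Writing $1/2$ for ``undefined'' turns them into real-valued classes with $\fat_\gamma\le1$ for $\gamma>1/4$, but these have infinite dimension at finer scales. A counterexample has to remain simple as the scale decreases.

\paragraph{From upper bounds to lower bounds.}
Cai et al.~\cite{Cai26} recently compressed every binary class of VC dimension $d$ to $O(d^2\log^2d)$ examples. Their scheme fixes an arbitrary order on the class. The retained points cut the class into cells, and the reconstructor takes a vote among the first concepts of the cells, which form the \emph{pool}. We show that this is more than one possible scheme: a sufficiently robust failure of the pool can be turned into a real-valued class on which every scheme fails. We then construct such a failure.

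\begin{theorem}[Main Theorem]\label{thm:main}
For every sufficiently large $d$ and every $b\ge0$, there is a finite class $\cC\subseteq[0,1]^{\cX}$ on a finite domain such that
\[
  \fat_\gamma(\cC)\le \frac{d}{\gamma^2}\qquad\text{for every }\gamma\ge\frac1d,
\]
and every compression scheme for $\cC$ of size $(k,b)$ with error below $1/2$ has $k=\Omega\bigl(d^{5/4}/\log^{5/2}d\bigr)$. The implied constant is absolute.
\end{theorem}

\begin{remark}\label{rem:variants}
We comment on the scope of the theorem.
\begin{enumerate}[label=(\alph*), leftmargin=1.8em, itemsep=1pt, topsep=2pt]
\item \textbf{No restriction on the scheme:} It need not be proper, stable, or a majority vote. The hard samples have labels in $\{0,1\}$, so it is enough to ask that $h$ classify them correctly.
\item \textbf{No scale rescues the conjecture:} The gap is polynomial at every constant scale, and remains so at scale $d^{-1/10}$. Polylogarithmic factors do not help either.
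\item \textbf{One class for all $b$:} Take the classes for $b=0,1,2,\dots$ on disjoint domains and extend their concepts by zero. A shattered set lies in one domain, and only its all-minus pattern can come from another class, so the dimensions grow by at most one. The resulting countable class defeats every bounded amount of side information.
\item \textbf{What is not proved:} We do not refute the binary conjecture. Our concepts take fractional values away from their own samples, and we do not know how to round them. The theorem does show that a proof of the binary conjecture, unlike that of~\cite{MY16}, cannot have a scale-sensitive version.
\end{enumerate}
\end{remark}

\subsection{Proof Overview}\label{sec:overview}

Describe a concept by its \emph{pattern} on a sample: it has a $1$ where it is right and a $0$ where it is silent. To each set $T$ of at most $k$ points we attach another point $\ch(T)$, its \emph{child}. We want an ordered family of patterns, of complexity much less than $k$, in which every member of the pool of $T$ is silent at $\ch(T)$.

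\paragraph{Defeating the pool.}
Let $k=w^5$. Each point has a score and a random threshold, and normally it is silent when the score exceeds the threshold. A slow clock raises all scores, and patterns with a later clock come earlier in the order. To advance the clock without silencing a point of $T$, we pay a \emph{charge} at that point. The score of a child includes the charges at its parents. So the clock can advance until the child of $T$ is silent, and the first pattern of each cell has reached that moment.

Charges that are no longer needed still affect other scores, so they must be remembered. We store them as \emph{marks}, whose effect halves with each generation of descendants. The clock has only $e^{O(w)}$ ticks, so marks can be forgotten after $O(w)$ generations. Random thinning keeps their number at $O(w^3)$ and moves the scores on $T$ by at most $1/w$. A pattern is then described by $O(w^3)$ marks of $O(w\log w)$ bits each and by $O(k/w)$ exceptional points. Its complexity is about $w^4=k^{4/5}$.

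\paragraph{Defeating every scheme.}
Take the free group with one letter for each $T$, and a copy of the sample at each group element. The letter $T$ keeps the examples of $T$, changes the label of the child, and replaces all other points. Thus the examples of $T$ do not determine the label of their child. The concept of one copy is extended to the others along the Cayley tree. At each step its pattern is replaced by the representative of its cell, with respect to the points that are kept. Since the Cayley graph is a tree, the resulting class is simple.

The counting argument against compression needs a finite group, and a finite group has cycles. Here we use the order again: passing to a representative is a retraction, so a long walk that keeps a set of points fixed can be replaced by a single step. The Herwig--Lascar theorem supplies finite groups whose cycles cannot be seen after such replacements. Deciding which walks count as long causes rare inconsistencies, so we average over that decision and over the thresholds. This is where real values enter.

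\subsection{Related Work}\label{sec:related}

\paragraph{Binary classes.}
The bound of Cai et al.~\cite{Cai26} has been improved to $O(d^2)$; see, for example,~\cite{Hua26,HL26}. Superlinear lower bounds have appeared for restricted schemes. Stable compression and recursive teaching can need $\Omega(d^2)$ examples~\cite{HS26a,BCIM26,CLW26}, and proper compression has worst-case size $2^{\Theta(d)}$~\cite{Che26,HS26b}. These results do not constrain a general reconstructor. Our union bound over the compressor's selections in Section~\ref{subsec:hard} follows Hanneke and Shaeiri~\cite{HS26b}.

\paragraph{Beyond binary labels.}
Classes of bounded pseudo-dimension reduce to binary classes~\cite{AHR25,Cai26}, but the pseudo-dimension can be much larger than the fat-shattering dimension. Unbounded lower bounds hold for partial~\cite{AHHM21} and multiclass~\cite{Pab24} classes that lack uniform convergence. Our classes are in the regime where bounded compression is guaranteed~\cite{HKS19,AMMSW26} and only its size is in question.

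\paragraph{Techniques.}
The pool is from~\cite{Cai26}. The children come from digraphs of Anbalagan et al.~\cite{AHLNVW15}, which rest on a theorem of Haight~\cite{Hai73}. Our thinning is Maurey's sampling~\cite{Pis81}, applied in the manner of Russian roulette in Monte Carlo simulation and controlled by a hyperbolic cosine potential~\cite{Spe77}. The normal form for routes in Section~\ref{subsec:routes} is the standard one for ideals of the subword order~\cite{ACBJ04}. The theorem of Herwig and Lascar~\cite{HL00} is closely related to those of Ash~\cite{Ash91} and of Ribes and Zalesskii~\cite{RZ93}. Otto~\cite{Ott12} also used finite groups to build hypergraphs that locally look like trees.

\section{Pool Obstructions and Proof of the Main Theorem}\label{sec:pool}

In this section we state the two main lemmas and deduce Theorem~\ref{thm:main}. Patterns have a third symbol $*$, which will record that the label of a point may have changed.

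\begin{definition}[Pool~\cite{Cai26}]
Let $Y$ be finite and let $\cP\subseteq\{0,1,*\}^Y$ be linearly ordered. For $N\subseteq Y$, the set $\Pool(N)$ consists of the patterns that come first among all patterns with the same restriction to $N$.
\end{definition}

Note that $\Pool(N)\subseteq\Pool(N')$ whenever $N\subseteq N'$.

\begin{definition}[Pool Obstruction]\label{def:obs}
Let $Y$ be finite, let $\Sigma:=\{T\subseteq Y:|T|\le k\}$, and let $\ch:\Sigma\to Y$ satisfy $\ch(T)\notin T$. A \emph{$(k,D)$-obstruction} is a random ordered family $\cP\subseteq\{0,1,*\}^Y$, together with a random collection of \emph{good} sets in $\Sigma$, such that each $T\in\Sigma$ is good with probability at least $1/2$, and every outcome satisfies the following.
\begin{enumerate}[label=(O\arabic*), leftmargin=3em, itemsep=1pt]
\item $\cP$ contains the all-ones pattern $\ind$, every pattern has at most $D/\ln k$ stars, and $|\cP|_U|\le e^D$ whenever $|U|\le k^6$.
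\item If $T$ is good and $p\in\Pool(T)$, then $p(\ch(T))=0$.
\item If $T$ is good and $p\in\cP$ has $p(\ch(T))\ne0$, then some $p'\in\cP$ has $p'|_T=p|_T$ and $p'(\ch(T))=*$.
\end{enumerate}
\end{definition}

\begin{lemma}[Existence of Obstructions]\label{lem:exist}
There is a constant $C$ such that a $(w^5,\,Cw^4\log^2w)$-obstruction exists for every sufficiently large integer $w$.
\end{lemma}

\begin{lemma}[From Pools to Arbitrary Schemes]\label{lem:transfer}
Let $k\ge1000$ and $\ln k\le D\le k$, and suppose that a $(k,D)$-obstruction exists. Then for every $b$ there is a finite class $\cC\subseteq[0,1]^{\cX}$ on a finite domain, with $\fat_\gamma(\cC)\le900D/\gamma^2$ for all $\gamma\ge1/k$, that has no scheme of size $(\lfloor k/2\rfloor,b)$ with error below $1/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $w$ be the largest integer with $900Cw^4\log^2w\le d$. Then $w^5=\Omega(d^{5/4}/\log^{5/2}d)$, and in particular $w^5\ge d$ for large $d$. Apply Lemma~\ref{lem:transfer} to the obstruction of Lemma~\ref{lem:exist}.
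\end{proof}

\section{Constructing an Obstruction via a Slow Clock}\label{sec:clock}

Throughout this section $w$ is sufficiently large, and
\[
k:=w^5,\quad \zeta:=\frac1w,\quad B:=w^3,\quad \eta:=e^{-109w},\quad R:=160w,\quad \lambda:=2Rw,\quad M:=16\lambda w .
\]
Thus $M=O(w^3)$. Since $160\ln2>110$, we have
\begin{equation}\label{eq:R}
10k/\eta+3k\le2^R.
\end{equation}

\subsection{Points, Marks, and Thresholds}

By Fact~\ref{fact:digraph}, there is a finite digraph in which any $k$ or fewer vertices have a common out-neighbor and every directed cycle is longer than $(k+1)R$. A \emph{point} $y$ consists of a vertex $t(y)$ and vertex sets $P_1(y)\subseteq\dots\subseteq P_R(y)$. We require that $|P_g(y)|\le(2k)^g$, and that each vertex of $P_g(y)$ has a directed walk of length between $1$ and $g$ to $t(y)$. Let $Y$ be the set of all points, and put $P_0(y):=\emptyset$.

For $T\in\Sigma$, define $x=\ch(T)$ by letting $t(x)$ be a common out-neighbor of $\{t(y):y\in T\}$ and
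\[
P_g(x):=\bigcup_{y\in T}\bigl(\{t(y)\}\cup P_{g-1}(y)\bigr).
\]
This is a point. Write $y\to y'$ if $t(y)\in P_R(y')$. By the choice of the digraph, this relation has no loops or cycles on any set of at most $k+1$ points. Since $y\to\ch(T)$ for all $y\in T$, we get $\ch(T)\notin T$.

A \emph{mark} is a pair $\nu=(t,g)$, where $t$ is a vertex and $g=\age(\nu)\in\{1,\dots,R\}$. Its \emph{effect} is $\phi_{t,g}(y):=2^{g-g'}$, where $g'$ is the least index in $\{g,\dots,R\}$ with $t\in P_{g'}(y)$. The effect is $0$ if there is no such index. At most $R(2k)^R|U|$ marks have a nonzero effect on a given set $U\subseteq Y$.

A \emph{score} is a function $c+\sum_\nu s_\nu\phi_\nu$ with $c\in[0,2]$, $s_\nu\ge0$, and $\sum_\nu s_\nu\le16$. Choose thresholds $\theta(y)$, $y\in Y$, independently and uniformly among the multiples of $\zeta$ in $[1/4,1/2]$. Call $T$ \emph{good} if every score $f$ satisfies
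\begin{equation}\label{eq:good}
\bigl|\{y\in T\cup\{\ch(T)\}:|f(y)-\theta(y)|\le4\zeta\}\bigr|\le100w^4 .
\end{equation}

\begin{claim}\label{clm:good}
Each $T\in\Sigma$ is good with probability at least $1/2$.
\end{claim}

\begin{proof}
Let $N:=T\cup\{\ch(T)\}$. The sum $\sum s_\nu\phi_\nu$ is a convex combination of $0$ and the functions $16\phi_\nu$. By Hoeffding's inequality and a union bound over $N$, some average of $O(w^2\log k)$ of these functions is within $\zeta/2$ of it on $N$. Rounding $c$ as well, we obtain a fixed set of
\[
\exp\bigl(O(w^2\log k\cdot R\log k)\bigr)=\exp\bigl(O(w^3\log^2w)\bigr)
\]
functions that approximate every score within $\zeta$ on $N$. For each such function $\tilde f$, the number of $y\in N$ with $|\tilde f(y)-\theta(y)|\le5\zeta$ is a sum of independent indicators, with mean at most $45w^4$. By Chernoff's bound it exceeds $100w^4$ with probability at most $e^{-w^4}$. A union bound finishes the proof.
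\end{proof}

We fix $\theta$ for the rest of the section.

\subsection{States and Their Patterns}

A \emph{state} consists of an integer \emph{time} $\tau\ge0$, a multiset $\cM$ of marks, \emph{charges} $a:Y\to[0,\infty)$, a set $S\subseteq Y$, and \emph{offsets} $h:Y\to\mathbb R$ that vanish outside $S$. Each mark of $\cM$ has weight $s_\nu=1/M$. Define
\begin{align*}
f&:=\tau\eta+\frac1B\sum_{y}a(y)\,\phi_{t(y),1}+\sum_{\nu\in\cM}s_\nu\phi_\nu,
\qquad\qquad e:=f+h-\theta,\\
\Psi&:=\sum_{\nu\in\cM}s_\nu2^{\age(\nu)}+\sum_{y\in S}2\cosh(\lambda h(y))\,\exp\Bigl(-\lambda^2\sum_{\nu\in\cM}s_\nu^2\phi_\nu(y)^2\Bigr).
\end{align*}
We call $e$ the \emph{excess}. The same formulas will be used at intermediate steps, where the weights may be smaller than $1/M$. A state is required to satisfy:
\begin{enumerate}[label=(S\arabic*), leftmargin=3em, itemsep=1pt]
\item $\tau\eta\le2$, $\sum_ya(y)\le8B$, and $|\cM|\le8M$.
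\item $\Psi\le5k\tau$.
\item At most $108w^4$ points have positive charge, and $0<a(y)<\zeta$ implies $e(y)=a(y)$.
\end{enumerate}
By (S1), $f$ is a score, and at most $8B/\zeta=8w^4$ points have charge at least $\zeta$. By (S1), (S2), and~\eqref{eq:R}, we have $\exp(\lambda|h(y)|-8\lambda^2/M)\le2^R$. Hence
\begin{equation}\label{eq:offset}
|h(y)|\le\frac R\lambda+\frac{8\lambda}M=\zeta\qquad\text{for all }y .
\end{equation}

Let $\hat f$ be obtained from $f$ by replacing, in the sum over charges, every effect smaller than $\zeta/8$ by zero. Then $0\le f-\hat f\le\zeta$. The \emph{default pattern} of the state is $1$ where $\hat f\le\theta-\zeta$, and $0$ elsewhere. A pattern $p$ \emph{fits} the state if it differs from the default pattern in at most $108w^4$ points, and for all $y$,
\begin{equation}\label{eq:fit}
p(y)=0\Rightarrow e(y)\ge-\zeta,\qquad
p(y)\ne0\Rightarrow e(y)\le a(y),\qquad
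p(y)=*\Rightarrow a(y)\ge\zeta .
\end{equation}
The default pattern satisfies~\eqref{eq:fit} at every point with zero offset.

Let $\cP$ be the set of patterns that fit some state. The \emph{time} of a pattern is the largest time of a state that it fits. Order $\cP$ by decreasing time, then by decreasing number of zeros, and then arbitrarily.

\subsection{Advancing the Clock}

\begin{lemma}[One Tick]\label{lem:tick}
Let $T$ be good and $x:=\ch(T)$. Suppose that $p$ fits a state with time $\tau$ and $f(x)\le1$. Then some pattern $p'$ with $p'|_T=p|_T$ and $p'(x)=*$ fits a state with time $\tau+1$.
\end{lemma}

\begin{proof}
Let $N:=T\cup\{x\}$. We modify the state in three steps. The first two do not change the excess on $N$.

\emph{Step 1: Trimming.}
For each $y\notin N$, replace the charge at $y$ by copies of the mark $(t(y),1)$, with weights at most $1/M$ that sum to $a(y)/B$. This does not change $f$. Next, for each mark $(t,g)$ of weight $s$, let $g'\ge g$ be least such that $t\in P_{g'}(y)$ for some $y\in N$. Replace the mark by $(t,g')$ with weight $s2^{g-g'}$, or delete it if there is no such $g'$. This does not change $f$ on $N$. Set $a(x):=2$. This does not change $f$ on $N$ either, because $x\not\to y$ for all $y\in N$. Finally, set $S:=N$ and erase the offsets outside $N$.

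The first sum in $\Psi$ has grown by at most $16$. In the second sum, the surviving terms have not grown, and each new term is at most $2$. So the potential is now
\[
\Psi_1\le5k\tau+16+2(k+1)\le5k\tau+3k\le2^R .
\]
We now use $f(x)\le1$. It gives $\tau\eta\le1$. Each $y\in T$ has $\phi_{t(y),1}(x)=1$, so the total charge is at most $B+2$. A remaining mark $(t,g)$ with $g<R$ has $t\in P_{g+1}(x)$, so its effect at $x$ is at least $1/2$. These marks therefore weigh at most $2$ in total. The marks of age $R$ weigh at most $2^{-R}\Psi_1\le1$. So the total weight is at most $3$.

\emph{Step 2: Thinning.}
Independently, keep each mark $\nu$ with probability $Ms_\nu$, and give the kept marks weight $1/M$. Adjust the offsets on $N$ so that the excess there is unchanged. The first sum in $\Psi$ is preserved in expectation. For $y\in N$, let $z_\nu,z'_\nu\in[0,1/M]$ be the contributions of $\nu$ to $f(y)$ before and after thinning, so that $\E z'_\nu=z_\nu$. The new term of $y$ in $\Psi$ is the sum, over both choices of sign, of
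\[
\exp\Bigl(\pm\lambda\Bigl(h(y)+\sum_\nu z_\nu\Bigr)\Bigr)\prod_\nu\exp\bigl(\mp\lambda z'_\nu-\lambda^2(z'_\nu)^2\bigr).
\]
The function $z\mapsto\exp(\mp\lambda z-\lambda^2z^2)$ is concave on $[0,1/M]$, because $(1+2\lambda/M)^2<2$. By independence and Jensen's inequality, the expected new potential is at most $\Psi_1$.

The expected number of kept marks is at most $3M$, so by Chernoff's bound it exceeds $8M$ with probability at most $e^{-M}$. We can therefore fix an outcome with at most $8M$ marks and potential at most
\[
\frac{\Psi_1}{1-e^{-M}}\le\Psi_1+1\le5k(\tau+1).
\]

\emph{Step 3: Paying for the tick.}
Increase the time to $\tau+1$. Call $y\in T$ \emph{covered} if $e(y)\le a(y)$ in the original state. Process $T$ in an order compatible with $\to$. When $y$ is reached, its final excess
\[
e'(y)=e(y)+\eta+\frac1B\sum_{y'\in T:\,y'\to y}\bigl(a'(y')-a(y')\bigr)\phi_{t(y'),1}(y)
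\]
is already determined. Put $a'(y):=\max\{a(y),e'(y)\}$ if $y$ is covered, and leave all other charges as they are. This does not affect $\Psi$.

Let $\Delta$ denote $\eta$ plus $1/B$ times the total increase of charge so far. The charge of the current point $y$ increases by at most $\Delta$, so each increase multiplies $\Delta$ by at most $1+1/B$. An increase requires $a(y)-\Delta<e(y)\le a(y)$. While $\Delta\le\zeta$, this and~\eqref{eq:offset} imply that $a(y)\ge\zeta$ or $|f(y)-\theta(y)|\le2\zeta$, in the original state. By~\eqref{eq:good} there are at most $108w^4$ such points. By induction, throughout the step,
\[
\Delta\le\eta\,(1+1/B)^{108w^4}\le e^{-w}\le\zeta .
\]

\emph{The result is a state.}
Its total charge is at most $B+2+B\zeta\le8B$. So (S1) and (S2) hold, and hence so does~\eqref{eq:offset}. Suppose that $0<a'(y)<\zeta$. Then $y\in T$. Either $a(y)=0$, or $e(y)=a(y)$ by (S3) for the original state. In both cases $y$ is covered and $a'(y)=e'(y)$. The new score $f'$ then has $|f'(y)-\theta(y)|\le2\zeta$. By~\eqref{eq:good}, at most $100w^4+8w^4$ points have positive charge, which proves (S3).

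\emph{The new pattern.}
Let $p'$ equal $p$ on $T$, the symbol $*$ at $x$, and the new default pattern outside $N$. Condition~\eqref{eq:fit} holds outside $N$, where the offsets vanish. It holds on $T$, where excesses and charges have not decreased and covered points still have $e'\le a'$. It holds at $x$, since $e'(x)\le1+2\zeta\le a'(x)$.

Finally, let $y\in N$ have $a'(y)<\zeta$ and $|f'(y)-\theta(y)|>4\zeta$. If $f'(y)>\theta(y)$, then $e'(y)>3\zeta$, and~\eqref{eq:fit} forces $p'(y)=0$. Otherwise $e'(y)<-3\zeta$, and~\eqref{eq:fit} forces $p'(y)=1$. In both cases $p'(y)$ is the default symbol. So $p'$ differs from the default pattern in at most $108w^4$ points.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exist}}

By Claim~\ref{clm:good}, it remains to check (O1)--(O3).

\emph{Conditions (O2) and (O3).}
Let $T$ be good, $x:=\ch(T)$, and $p(x)\ne0$. Take a state of largest time that $p$ fits. If $f(x)\le1$, Lemma~\ref{lem:tick} gives the pattern required by (O3). That pattern precedes $p$, so $p\notin\Pool(T)$.

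If $f(x)>1$, then $a(x)\ge e(x)\ge1/2-\zeta\ge\zeta$, and the default symbol at $x$ is $0$. So changing $p(x)$ to either $*$ or $0$ gives a pattern that fits the same state. The first change proves (O3). The second gives an earlier pattern, so again $p\notin\Pool(T)$.

\emph{Condition (O1).}
The pattern $\ind$ fits the state with time $0$, no marks, no charges, and $S=\emptyset$. Every pattern has at most $8w^4$ stars. For $|U|\le k^6$, the restriction of a pattern to $U$ is determined by the following data.
\begin{itemize}[leftmargin=1.5em, itemsep=1pt]
\item The marks of $\cM$ with a nonzero effect on $U$. There are at most $(1+R(2k)^R|U|)^{8M}$ choices.
\item The vertices $t(y)$ of the charges that contribute to $\hat f$ on $U$. They lie in $\bigcup_{z\in U}P_g(z)$ for $g:=1+\lceil\log_2(8w)\rceil$, so there are at most $(1+(2k)^g|U|)^{108w^4}$ choices.
\item The default pattern on $U$. Given the first two items, $\hat f|_U$ lies in a fixed affine space of dimension at most $108w^4+1$. The possible default patterns thus have VC dimension at most $108w^4+1$, and by Sauer's lemma there are at most $(1+|U|)^{108w^4+1}$ of them.
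\item The deviations from the default pattern. There are at most $(1+3|U|)^{108w^4}$ choices.
\end{itemize}
Since $MR=O(w^4)$, the product is $\exp(O(w^4\log^2w))$. This proves (O1) for a suitable $C$.\qed

\section{From Pools to Arbitrary Schemes}\label{sec:transfer}

We now prove Lemma~\ref{lem:transfer}. Fix a $(k,D)$-obstruction. We treat the sets $T\in\Sigma$ as letters. Let $F$ be the free group on $\Sigma$, and let $F_\alpha$ be the subgroup generated by $\alpha\subseteq\Sigma$. Elements of $F$ are identified with reduced words, and ``the letter $T$'' in a word means $T$ or $T^{-1}$. Put
\[
A_T:=\{T\}\cup\{T'\in\Sigma:\ch(T)\in T'\}.
\]
Our samples will have one slot for each $T\in\Sigma$, governed by the point $\ch(T)$. The set $A_T$ consists of the letters that keep this slot in place.

\subsection{Transporting Patterns Along Routes}\label{subsec:routes}

Fix an outcome of the obstruction. For nonempty $\alpha\subseteq\Sigma$, let
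\[
N(\alpha):=\{\ch(T):\alpha\subseteq A_T\},\qquad
Z(\alpha):=\{\ch(T):T\in\alpha\subseteq A_T,\ T\text{ good}\}.
\]
If $T\in\alpha\subseteq A_{T'}$, then $T'=T$ or $\ch(T')\in T$. Hence, for every $T\in\alpha$,
\begin{equation}\label{eq:held}
N(\alpha)\subseteq T\cup\{\ch(T)\},\qquad\text{and}\qquad \ch(T)\in N(\alpha)\iff\alpha\subseteq A_T .
\end{equation}
Given $p\in\cP$, restrict it to $N(\alpha)$ and change every $1$ on $Z(\alpha)$ to $*$. By~\eqref{eq:held} and (O3), the result is again the restriction of a pattern. Let $\pi_\alpha p$ be the first such pattern, so that $\pi_\alpha p\in\Pool(N(\alpha))$.

\begin{claim}\label{clm:pi}
Let $p\in\cP$.
\begin{enumerate}[label=\textup{(\alph*)}, leftmargin=2.2em, itemsep=1pt]
\item If $T\in\alpha$ is good and $\alpha\not\subseteq A_T$, then $(\pi_\alpha p)(\ch(T))=0$.
\item If $\alpha\subseteq A_T$, then $\pi_\alpha$ preserves the symbol at $\ch(T)$ or changes it from $1$ to $*$. If moreover $T\in\alpha$ is good, the resulting symbol is not $1$.
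\item If $\emptyset\ne\beta\subseteq\alpha$, then $\pi_\alpha\pi_\beta=\pi_\beta\pi_\alpha=\pi_\alpha$.
\end{enumerate}
\end{claim}

\begin{proof}
In (a), $N(\alpha)\subseteq T$ by~\eqref{eq:held}, so (O2) applies. Part (b) is the definition. In (c), we have $N(\alpha)\subseteq N(\beta)$, and $Z(\beta)\cap N(\alpha)\subseteq Z(\alpha)$ by~\eqref{eq:held}. This gives $\pi_\alpha\pi_\beta=\pi_\alpha$. By (a) and (b), $\pi_\alpha p$ has no $1$ on $Z(\beta)$. It also lies in $\Pool(N(\beta))$, so $\pi_\beta$ fixes it.
\end{proof}

A \emph{route} is a possibly empty sequence $\omega=(\alpha_1,\dots,\alpha_l)$ of nonempty subsets of $\Sigma$. Put $F_\omega:=F_{\alpha_1}\cdots F_{\alpha_l}$ and $\pi_\omega:=\pi_{\alpha_l}\circ\dots\circ\pi_{\alpha_1}$. A reduced word lies in $F_\omega$ exactly when it can be cut into consecutive, possibly empty factors over $\alpha_1,\dots,\alpha_l$. Deleting a set that is contained in one of its neighbors changes neither $F_\omega$ nor, by Claim~\ref{clm:pi}(c), $\pi_\omega$. A route is \emph{reduced} if no such deletion is possible.

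\begin{claim}\label{clm:normal}
Two reduced routes with $F_\omega=F_{\omega'}$ are equal. Consequently $\pi_\omega$ depends only on $F_\omega$.
\end{claim}

\begin{proof}
Let $u_i$ be the product of all letters of $\alpha_i$, and let $K$ exceed the length of $\omega'$. Factor $u_1^K\cdots u_l^K$ along $\omega'$. For each $i$, some copy of $u_i$ lies in a single factor. This gives a nondecreasing map $\varphi$ with $\alpha_i\subseteq\alpha'_{\varphi(i)}$. There is a similar map $\varphi'$ in the other direction, and $\chi:=\varphi'\circ\varphi$ is nondecreasing with $\alpha_i\subseteq\alpha_{\chi(i)}$. If $\chi(i)>i$ for some $i$, the largest such $i$ has $\chi(i)=i+1$, contradicting reducedness. The case $\chi(i)<i$ is symmetric. So $\varphi'\circ\varphi$ is the identity, and likewise $\varphi\circ\varphi'$. Hence $\omega=\omega'$.
\end{proof}

We next decide which walks count as long. Let $m:=|\Sigma|$, and let $L=(L_1,\dots,L_m)$ be a vector of positive integers. A route is \emph{$L$-bounded} if, for each $s$, it can be cut into at most $L_s$ consecutive blocks, each of which is a single set or has union of size less than $s$. Such a route has length at most $L_1$. Deleting sets preserves $L$-boundedness, and the concatenation of two $L$-bounded routes is $2L$-bounded.

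A word $u\in F$ is \emph{tame} (for $L$) if there is an $L$-bounded route $\omega$ with $u\in F_\omega$ such that
\begin{equation}\label{eq:tame}
F_\omega\subseteq F_{\omega'}\quad\text{for every $2L$-bounded route $\omega'$ with }u\in F_{\omega'} .
\end{equation}
In that case let $\omega(u)$ be the unique reduced route with these properties, and put $\pi_u:=\pi_{\omega(u)}$. The empty word is tame, with the empty route. If a tame word lies in $F_\alpha$, then by~\eqref{eq:tame} all sets of its route are subsets of $\alpha$.

\begin{claim}\label{clm:mult}
If $u$, $v$, and $uv$ are tame, and the product $uv$ has no cancellation, then $\pi_{uv}=\pi_v\circ\pi_u$.
\end{claim}

\begin{proof}
By~\eqref{eq:tame}, $F_{\omega(uv)}\subseteq F_{\omega(u)}F_{\omega(v)}$. Conversely, write $\omega(uv)=(\alpha_1,\dots,\alpha_l)$; we may assume $l\ge1$. For some $i$ we have $u\in F_{(\alpha_1,\dots,\alpha_i)}$ and $v\in F_{(\alpha_i,\dots,\alpha_l)}$. Applying~\eqref{eq:tame} to $u$ and $v$ gives the reverse inclusion. Now use Claim~\ref{clm:normal}.
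\end{proof}

\begin{lemma}[Random Scales]\label{lem:scales}
For every $\delta>0$ there is a finitely supported distribution of $L$ under which each $u\in F$ is tame with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Put $L_{m+1}:=1$. For $s=m,\dots,1$, choose $i$ uniformly from $\{1,\dots,\lceil mL_{s+1}/\delta\rceil\}$, and set $K_s:=(3L_{s+1})^i$ and $L_s:=L_{s+1}K_s$. This distribution does not depend on $u$.

Given $u\ne1$, we cut it into nonempty pieces in stages $s=m,\dots,1$, starting with a single piece and declaring some pieces final. Before stage $s$ there are at most $L_{s+1}$ pieces, and each nonfinal piece uses at most $s$ distinct letters. Consider a nonfinal piece with exactly $s$ distinct letters. Let its \emph{width} be the least number of parts, each with fewer than $s$ distinct letters, into which it can be cut; for $s=1$ the width is infinite. If the width is at most $K_s$, cut the piece accordingly. Otherwise declare it final. At most $L_s$ pieces remain.

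The stage \emph{fails} if some width lies in $(K_s,2L_s]$. These intervals are disjoint for different $i$. So, given the earlier stages, failure has probability at most $\delta/m$. Suppose that no stage fails, and let $\omega$ list the alphabets of the final pieces. Then $u\in F_\omega$, and the pieces after each stage show that $\omega$ is $L$-bounded.

Let $\omega'$ be $2L$-bounded, and factor $u$ along it. Consider a final piece with alphabet $\alpha$, and let $s:=|\alpha|$. The blocks of $\omega'$ for this $s$ cut the piece into at most $2L_s$ parts. Its width exceeds $2L_s$, so some part uses every letter of $\alpha$. The block of that part must be a single set, which contains $\alpha$. These sets occur in $\omega'$ in the order of the pieces, possibly with repetitions. Hence $F_\omega\subseteq F_{\omega'}$.
\end{proof}

\subsection{The Class}\label{subsec:class}

Put $n_0:=k^4$ and $V:=2^{n_0}(n_0+1)+2n_0$. Take the distribution of Lemma~\ref{lem:scales} with $\delta:=1/(8kV^2)$. Let $\cU$ be the finite set of routes that are $2L$-bounded for some $L$ in its support. The \emph{signature} of a word is
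\[
\sig(u):=\{\omega\in\cU:u\in F_\omega\}.
\]
For each $L$ in the support, $\sig(u)$ determines whether $u$ is tame and, if so, its route. The signature of a prefix of $u$ contains $\sig(u)$. Only the empty word has signature $\cU$.

Let $q\ge2$ be an integer, to be chosen in Section~\ref{subsec:hard}. Let $\ell_T:F\to\Z_q$ be the exponent sum of the letter $T$. Together, these maps make $G_0:=\Z_q^\Sigma$ a quotient of $F$.

\begin{claim}[Lifting]\label{clm:lift}
There is a tower of finite quotients $F\to\dots\to G_2\to G_1\to G_0$ with the following property for each $j\ge1$. Consider conditions of the form $z^{-1}z'\in F_\omega$, with $\omega\in\cU$, on at most $V$ variables. If they have a solution in $G_j$, with each $F_\omega$ replaced by its image, then they have a solution in $F$ that has the same image in $G_{j-1}$.
\end{claim}

\begin{proof}
Suppose $G_{j-1}=F/H$ is given. The subgroup $H$ has finite index, so it is finitely generated. With auxiliary variables, the condition $z^{-1}z'\in F_\omega$ becomes a chain of equations $z_{i-1}F_{\alpha_i}=z_iF_{\alpha_i}$; for the empty route use the trivial subgroup. Prescribing the image of $z$ in $G_{j-1}$ is an equation $zH=uH$. Only finitely many systems arise in this way. Apply Fact~\ref{fact:hl} to each one that has no solution in $F$. Let $G_j$ be the quotient by a normal subgroup of finite index contained in $H$ and in all the resulting subgroups. These systems then have no solution in $G_j$ either.
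\end{proof}

Let $J:=8kn_02^{n_0}|\cU|$ and $G:=G_J$. Write $G^T$ for the image of $F_{A_T}$ in $G$. The domain is
\[
\cX:=\{(T,v,i):T\in\Sigma,\ v\in G/G^T,\ i\in\Z_q\}.
\]
For $g\in G$, $T\in\Sigma$, $v\in G/G^T$, and $0\le j\le J$, consider the words $u$ such that the image of $gu$ in $G_j$ lies in the image of $v$. Among them fix a word $u_j=u_j(g,T,v)$ whose signature is as large as possible. The number $|\sig(u_j)|$ is nonincreasing in $j$.

Let $\xi$ consist of three independent choices: an outcome of the obstruction, a vector $L$, and a uniform $j\in\{1,\dots,J\}$. Define $c_g^\xi(T,v,i):=1$ if
\begin{equation}\label{eq:concept}
T\text{ is good},\qquad u_j\text{ is tame},\qquad(\pi_{u_j}\ind)(\ch(T))\ne0,\qquad\ell_T(g)+\ell_T(u_j)=i,
\end{equation}
and $c_g^\xi(T,v,i):=0$ otherwise. The class is
\[
\cC:=\{c_g:g\in G\},\qquad c_g:=\min\bigl\{1,\,2\,\E_\xi c_g^\xi\bigr\}.
\]

\subsection{The Class Has No Small Scheme}\label{subsec:hard}

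For $g\in G$, let $S_g$ be the sample that contains the point $(T,gG^T,i)$ for every $T\in\Sigma$ and $i\in\Z_q$, with label $1$ if $i=\ell_T(g)$ and label $0$ otherwise. At these points every $u_j$ is the empty word. Since each $T$ is good with probability at least $1/2$, the concept $c_g$ realizes $S_g$.

Let $r:=\lfloor k/2\rfloor$ and fix a reconstructor. A \emph{selection} is a sequence of at most $r$ pairs $(T,i)$ together with a string of at most $b$ bits. A selection determines a message from each $S_g$. It \emph{succeeds} on $g$ if the reconstruction from that message has error below $1/2$ on $S_g$.

\begin{lemma}\label{lem:hard}
Each selection succeeds on at most a $q^{-(r+1)}$ fraction of $G$.
\end{lemma}

\begin{proof}
Let $T_0$ consist of the points $\ch(T)$ for the selected pairs $(T,i)$, and put $T_{s+1}:=T_s\cup\{\ch(T_s)\}$ for $0\le s<r$. These sets increase strictly and have size at most $2r\le k$, so they are distinct letters. Fix $g$, and consider the $q^{r+1}$ elements
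\[
g\,T_0^{e_0}T_1^{e_1}\cdots T_r^{e_r},\qquad 0\le e_0,\dots,e_r<q .
\]
A selected $T$ has $\ch(T)\in T_s$ for all $s$, so $T_s\in A_T$ and $T_s\ne T$. Therefore all these elements give the same message.

Take two of them, whose exponents first differ at $s$. Since $T_s,\dots,T_r\in A_{T_s}$, they lie in the same coset of $G^{T_s}$. Their values of $\ell_{T_s}$ differ. So their samples give opposite labels to a common point, and the selection succeeds on at most one of the $q^{r+1}$ elements. Averaging over $g$ proves the lemma.
\end{proof}

There are at most $2^{b+1}(mq+1)^r$ selections. Choose $q$ so that this is less than $q^{r+1}$. Then there is a $g$ on which no selection succeeds. Hence $\cC$ has no scheme of size $(r,b)$ with error below $1/2$.

\subsection{Bounding the Fat-Shattering Dimension}\label{subsec:fat}

\begin{lemma}[Few Behaviors]\label{lem:few}
Fix $n\le n_0$ points of $\cX$ and at most $2^n$ elements $g\in G$. With probability at least $1-1/(4k)$ over $\xi$, the corresponding functions $c_g^\xi$ have at most $e^{27D}$ distinct restrictions to these points.
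\end{lemma}

\begin{proof}
Write the points as $(T_s,v_s,i_s)$, $1\le s\le n$. Below, $g$ ranges over the given elements.

\emph{Step 1: Lifting to a tree.}
For each pair $(g,s)$, the number $|\sig(u_j(g,T_s,v_s))|$ drops at most $|\cU|$ times as $j$ grows. So with probability at least $1-1/(8k)$, it is the same at $j-1$ and $j$ for all pairs. Fix such a $j$, and write $u_{g,s}:=u_j(g,T_s,v_s)$. Consider variables $o_g,b_s,r_{g,s}$ and the conditions
\[
b_s^{-1}r_{g,s}\in F_{A_{T_s}},\qquad o_g^{-1}r_{g,s}\in F_\omega\quad\text{for all }\omega\in\sig(u_{g,s}).
\]
In $G_j$ they are solved by $g$, a representative of $v_s$, and $gu_{g,s}$, respectively. By Claim~\ref{clm:lift}, fix a solution in $F$ with the same image in $G_{j-1}$.

The coset $b_sF_{A_{T_s}}$ is a subtree of the Cayley tree of $F$. Let $x_{g,s}$ be its vertex nearest to $o_g$, which we call the \emph{gate}, and put $z_{g,s}:=o_g^{-1}x_{g,s}$. This word is a prefix of $o_g^{-1}r_{g,s}$, so
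\[
\sig(z_{g,s})\supseteq\sig(o_g^{-1}r_{g,s})\supseteq\sig(u_{g,s}).
\]
It is also one of the words considered in the choice of $u_{j-1}(g,T_s,v_s)$. By the choice of $j$, all three signatures are equal.

Let $H$ be the subtree spanned by $b_1,\dots,b_n$. Its \emph{nodes} are the $b_s$ and its branching vertices, so there are at most $2n$ nodes. The nodes, the gates, and the $o_g$ are at most $V$ vertices, chosen independently of $L$. With probability at least $1-1/(8k)$, the word between any two of them is tame. Fix such an $L$ and any outcome of the obstruction. The functions $c_g^\xi$ vanish at points whose $T_s$ is not good, so we ignore those points.

\emph{Step 2: The value is read at the gate.}
We claim that
\begin{equation}\label{eq:gate}
c_g^\xi(T_s,v_s,i_s)=1\iff(\pi_{o_g^{-1}b_s}\ind)(\ch(T_s))\ne0\ \text{ and }\ \ell_{T_s}(x_{g,s})=i_s .
\end{equation}
Drop the subscripts. Since $u$ and $z$ have the same signature, $u$ is tame and $\pi_u=\pi_z$. The path from $x$ to $b$ uses only letters of $A_T$. By Claims~\ref{clm:mult} and~\ref{clm:pi}(b), $\pi_z\ind$ vanishes at $\ch(T)$ if and only if $\pi_{o^{-1}b}\ind$ does. Also $\ell_T(r)=\ell_T(g)+\ell_T(u)$, because $\ell_T$ factors through $G_{j-1}$. In view of~\eqref{eq:concept}, it suffices to show that $\ell_T(r)\ne\ell_T(x)$ implies $(\pi_z\ind)(\ch(T))=0$.

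In that case the letter $T$ occurs in $x^{-1}r$. Write $\omega(z)=(\alpha_1,\dots,\alpha_l)$. Equality of signatures gives $o^{-1}r\in F_{\omega(z)}$, so $z$ is not empty. Since $x$ is the gate, the last letter of $z$ is not in $A_T$. Factor $o^{-1}r$ along $\omega(z)$, and suppose that this letter falls in factor $l'$. Then $z\in F_{(\alpha_1,\dots,\alpha_{l'})}$, and~\eqref{eq:tame} and Claim~\ref{clm:normal} force $l'=l$. So $\alpha_l$ contains both this letter and $T$. Claim~\ref{clm:pi}(a) now gives $(\pi_z\ind)(\ch(T))=0$, proving~\eqref{eq:gate}.

\emph{Step 3: Counting.}
The nodes cut $H$ into at most $2n$ segments; if $H$ is a single vertex, regard it as one segment. The vertex of $H$ nearest to $o_g$ lies on one of them, which we fix. The segment divides the indices $s$ into two groups, one for each of its end nodes, such that the path from $o_g$ to $b_s$ passes through that node. Consider one end node $y$ and its group, and let $p:=\pi_{o_g^{-1}y}\ind$.

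By Claim~\ref{clm:mult}, $\pi_{o_g^{-1}b_s}\ind=\pi_{y^{-1}b_s}p$. If $b_s\ne y$, this depends only on the restriction of $p$ to $N(\alpha)$, where $\alpha$ is the first set of $\omega(y^{-1}b_s)$. Let $U$ be the union of these sets $N(\alpha)$ and the points $\ch(T_s)$. It does not depend on $g$, and $|U|\le n(k+2)\le k^6$ by~\eqref{eq:held}. So $p|_U$ has at most $e^D$ values, and it decides the first condition in~\eqref{eq:gate} for the whole group.

We turn to the second condition. If $y\notin b_sF_{A_{T_s}}$, the gate is the vertex of this coset nearest to $y$, so it does not depend on $g$. Otherwise, the path from the gate to $y$ is the longest suffix of $o_g^{-1}y$ over $A_{T_s}$, and the gate depends on $s$ only through $T_s$. Call such a letter $T_s$ \emph{stale} if it occurs in this suffix and $p(\ch(T_s))\ne0$. If it does not occur in the suffix, then $\ell_{T_s}(x_{g,s})=\ell_{T_s}(y)$. If $p(\ch(T_s))=0$, the first condition in~\eqref{eq:gate} fails, by Claim~\ref{clm:pi}(b). So only the stale letters need further information.

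If $T$ is stale, the route of its suffix consists of subsets of $A_T$, and one of them contains $T$. By Claims~\ref{clm:mult} and~\ref{clm:pi}(b), $p(\ch(T))=*$. Let $T\ne T'$ be stale, with the last occurrence of $T'$ in $o_g^{-1}y$ later than that of $T$. Then $T'\in A_T$, so $\ch(T)\in T'$, and hence $\ch(T)\ne\ch(T')$. By (O1) there are at most $D/\ln k$ stale letters. List them, and record for each its value of $\ell_T$ at the gate if this is one of $i_1,\dots,i_n$. There are at most $(n+1)^{2D/\ln k}\le e^{10D}$ such lists.

The segment, the two restrictions $p|_U$, and the two lists determine all $n$ values. This leaves at most $2n\,(e^{D}e^{10D})^2\le e^{27D}$ possibilities.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
By Section~\ref{subsec:hard}, only the dimension bound remains. Let $\gamma\ge1/k$, and suppose that $\cC$ $\gamma$-shatters $x_1,\dots,x_n$, where $n:=\lfloor900D/\gamma^2\rfloor+1\le n_0$. Let $c_{g(\sigma)}$ realize $\sigma\in\{\pm1\}^n$, with levels $r_s$. Since $r_s-\gamma<1$, the definition of $c_g$ gives $\sigma_s\bigl(\E_\xi c^\xi_{g(\sigma)}(x_s)-r_s/2\bigr)\ge\gamma/2$. Sum over $s$ and average over a uniform $\sigma$. By Lemma~\ref{lem:few} and Fact~\ref{fact:massart},
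\[
\frac{\gamma n}2\le\E_\xi\E_\sigma\sum_{s=1}^n\sigma_s\,c^\xi_{g(\sigma)}(x_s)\le\sqrt{54nD}+\frac n{4k}\le\sqrt{54nD}+\frac{\gamma n}4 .
\]
Hence $n\le864D/\gamma^2$, a contradiction.
\end{proof}

\section{Conclusion}

For real-valued classes, describing a sample can require polynomially more examples than the fat-shattering dimension at any constant scale. Two questions remain. The first is whether the worst-case size is polynomial in this dimension, since the known upper bounds are exponential. The second is whether Lemma~\ref{lem:transfer} holds with a binary class of VC dimension $D\log^{O(1)}k$. By Lemma~\ref{lem:exist}, that would disprove the original sample compression conjecture.

\section*{AI Disclosure}
The results and the text of this paper were produced by an AI system, starting from~\cite{Cai26}. The proofs have not been refereed or formally verified.

\begin{thebibliography}{99}\small

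\bibitem{ACBJ04} P.~A. Abdulla, A.~Collomb-Annichini, A.~Bouajjani, and B.~Jonsson. Using forward reachability analysis for verification of lossy channel systems. \emph{Formal Methods in System Design}, 25, 2004.

\bibitem{AMMSW26} S.~Aiyer, Y.~Mansour, S.~Moran, H.~Shao, and T.~Waknine. Scale-sensitive shattering: Learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.

\bibitem{ABCH97} N.~Alon, S.~Ben-David, N.~Cesa-Bianchi, and D.~Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J.~ACM}, 44(4), 1997.

\bibitem{AHHM21} N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran. A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.

\bibitem{AHLNVW15} Y.~Anbalagan, H.~Huang, S.~Lovett, S.~Norin, A.~Vetta, and H.~Wu. Large supports are required for well-supported Nash equilibria. In \emph{APPROX/RANDOM}, 2015.

\bibitem{Ash91} C.~J. Ash. Inevitable graphs: A proof of the type II conjecture and some related decision procedures. \emph{Internat. J. Algebra Comput.}, 1, 1991.

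\bibitem{AHR25} I.~Attias, S.~Hanneke, and A.~Ramaswami. Sample compression scheme reductions. In \emph{ALT}, 2025.

\bibitem{BCIM26} F.~Benevides, A.~da Cunha, A.~Ibiapina, and R.~F. Moura. Quadratic lower bounds for recursive teaching, no-clash teaching and stable sample compression. arXiv:2612.21318, 2026.

\bibitem{Cai26} Y.~Cai, V.~Gupta, Y.~Jiang, C.~Liaw, A.~Mehta, S.~Moran, G.~Velegkas, D.~Wang, and M.~K. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.

\bibitem{CLW26} Z.~Chen, Y.~Liang, and X.~Wang. Quadratic lower bound for recursive teaching dimension of finite VC classes. arXiv:2612.20212, 2026.

\bibitem{Che26} A.~Chernikov. Proper sample compression schemes for VC classes. arXiv:2611.40502, 2026.

\bibitem{FW95} S.~Floyd and M.~K. Warmuth. Sample compression, learnability, and the Vapnik--Chervonenkis dimension. \emph{Machine Learning}, 21, 1995.

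\bibitem{Hai73} J.~A. Haight. Difference covers which have small $k$-sums for any $k$. \emph{Mathematika}, 20, 1973.

\bibitem{HKS19} S.~Hanneke, A.~Kontorovich, and M.~Sadigurschi. Sample compression for real-valued learners. In \emph{ALT}, 2019.

\bibitem{HS26a} S.~Hanneke and A.~Shaeiri. Refuting the RTD, NCTD, and stable sample compression conjectures. arXiv:2612.23478, 2026.

\bibitem{HS26b} S.~Hanneke and A.~Shaeiri. Proper sample compression requires exponential size. arXiv:2612.44200, 2026.

\bibitem{HL00} B.~Herwig and D.~Lascar. Extending partial automorphisms and the profinite topology on free groups. \emph{Trans. Amer. Math. Soc.}, 352, 2000.

\bibitem{HL26} W.~Huang and G.~Lu. Quadratic sample compression for binary VC classes. Zenodo preprint, doi:10.5281/zenodo.25174014, 2026.

\bibitem{Hua26} Y.~Huang. Quadratic unlabeled sample compression for all VC classes. Preprint, 2026.

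\bibitem{KS94} M.~J. Kearns and R.~E. Schapire. Efficient distribution-free learning of probabilistic concepts. \emph{J. Comput. System Sci.}, 48, 1994.

\bibitem{LW86} N.~Littlestone and M.~K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

\bibitem{Mas00} P.~Massart. Some applications of concentration inequalities to statistics. \emph{Ann. Fac. Sci. Toulouse Math.}, 9, 2000.

\bibitem{MY16} S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{J.~ACM}, 63(3), 2016.

\bibitem{Ott12} M.~Otto. Highly acyclic groups, hypergraph covers, and the guarded fragment. \emph{J.~ACM}, 59(1), 2012.

\bibitem{Pab24} C.~Pabbaraju. Multiclass learnability does not imply sample compression. In \emph{ALT}, 2024.

\bibitem{Pis81} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.

\bibitem{RZ93} L.~Ribes and P.~A. Zalesskii. On the profinite topology on a free group. \emph{Bull. London Math. Soc.}, 25, 1993.

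\bibitem{Spe77} J.~Spencer. Balancing games. \emph{J. Combin. Theory Ser.~B}, 23, 1977.

\bibitem{War03} M.~K. Warmuth. Compressing to VC dimension many points. In \emph{COLT}, 2003.

\end{thebibliography}

\appendix
\section{Technical Lemmas}\label{app:classical}

Besides Sauer's lemma and the inequalities of Hoeffding and Chernoff, the proof relies on the following three published results.

\begin{fact}[Dominating Digraphs of Large Girth~\cite{AHLNVW15}]\label{fact:digraph}
For all positive integers $k$ and $g$, there is a finite digraph in which every directed cycle has length greater than $g$, and every set of at most $k$ vertices has a common out-neighbor.
\end{fact}

The result is stated in~\cite{AHLNVW15} with common in-neighbors. Reversing the arcs gives the form above.

\begin{fact}[Herwig--Lascar~\cite{HL00}]\label{fact:hl}
Let $F$ be a finitely generated free group, and let $H_1,\dots,H_n$ be finitely generated subgroups. Consider a finite system of equations of the forms $zH_i=z'H_i$ and $zH_i=uH_i$, where $z,z'$ are variables and $u\in F$ is a constant. If the system has no solution in $F$, then there are subgroups $K_i\supseteq H_i$ of finite index such that it still has no solution when each $H_i$ is replaced by $K_i$.
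\end{fact}

\begin{fact}[Finite Class Lemma~\cite{Mas00}]\label{fact:massart}
If $Q\subseteq\{0,1\}^n$ is nonempty and $\sigma$ is uniform in $\{\pm1\}^n$, then $\E_\sigma\max_{v\in Q}\langle\sigma,v\rangle\le\sqrt{2n\ln|Q|}$.
\end{fact}

\end{document}
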